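\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\Rset}{\mathbb R}
\newcommand{\Zset}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}

\title{Sharp exponents for the convergence time of finite-memory observers for attitude and gyro biases in white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study attitude and gyro bias estimation from a biased but otherwise exact rate gyro and two vector measurements corrupted by white noise of intensity~$\sigma^2$. Let $B$ bound the bias and set $N=B\sigma^2$. For persistently exciting motions of speed at most $11B$, the least time in which an observer with $s\ge C\log N$ bits of memory can acquire the bias is
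\[
\sigma^2N^{o(1)}\bigl(1+\min\{Ns^{-1/3},(N/s)^3\}\bigr),\qquad N\to\infty.
\]
An observer of fixed order and logarithmic word length therefore needs a time essentially linear in~$B$, and cannot converge exponentially with constants independent of~$B$. Linear time is achieved by a fixed number of ``geometry-free'' filters with shrinking bandwidth. Logarithmic time requires $N^{1-o(1)}$ bits, and $O(N\log^5N)$ bits suffice.
\end{abstract}

\noindent\emph{Keywords:} Attitude estimation; nonlinear observer; measurement noise; acquisition time; finite memory.

\section{Introduction}\label{sec:intro}

A rate gyro and two direction sensors determine the attitude of a rigid body, provided the gyro bias is estimated along with it. An observer for this task is called global when it recovers from every initial error. One would also like to know how long the recovery must take.

With exact measurements there is no limit: two vectors give the attitude algebraically, and one differentiation gives the bias. With white noise of intensity~$\sigma^2$, a direction can be read only by averaging over a time of order~$\sigma^2$, during which the rotation of the body must be compensated. If the bias is only known to lie in a ball of radius~$B$, the compensation may be wrong by $N:=B\sigma^2$ radians. This number is small for a calibrated inertial unit. A global statement, however, concerns arbitrarily large~$B$, hence the limit $N\to\infty$.

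Earlier work related to this question falls into three groups: i) global nonlinear observers; ii) frequency acquisition; iii) learning with limited memory.

In the first group, the almost global filter of~\cite{Mahony} was followed by globally exponentially convergent designs, which either leave $\SO$~\cite{Batista,Grip,ChangLee} or use jumps~\cite{Berkane}. These convergence theorems are for exact measurements. Martin and Sarras~\cite{MS} proposed the observer
\begin{equation}\label{eq:MS}
\begin{gathered}
\dot{\hat\alpha}=\hat\alpha\times(\omega_m-\hat b)-k_\alpha(\hat\alpha-\alpha_m),\qquad
\dot{\hat\beta}=\hat\beta\times(\omega_m-\hat b)-k_\beta(\hat\beta-\beta_m),\\
\dot{\hat b}=l_\alpha\hat\alpha\times\alpha_m+l_\beta\hat\beta\times\beta_m,
\end{gathered}
\end{equation}
where $\omega_m$ is the gyro output and $\alpha_m,\beta_m$ are the measured vectors. To keep noise out, they propagate the filtered vectors instead of the measured ones, and they obtain uniform global asymptotic stability where~\cite{Batista} has exponential stability. The loss is real. For exact unit vectors, $\hat\alpha$ and $\hat\beta$ stay in the unit ball if they start there. The quadratic Lyapunov function $V_1$ of~\cite{MS} then satisfies $\dot V_1\ge-4(k_\alpha l_\alpha+k_\beta l_\beta)$, so halving a large bias error~$B$ takes a time at least of order~$B^2$. It is natural to ask whether some other design filters the noise and still converges exponentially.

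The second group analyzes particular schemes. The quadratic pull-in time of phase-locked loops is classical~\cite{Viterbi}, as are frequency sweeps and hierarchical searches with square-law detectors~\cite{Brady}. Our observers adapt these ideas to~\eqref{eq:MS}.

The third group gives bounds that hold for all algorithms. Reductions to communication complexity~\cite{Shamir,Braverman,Dagan} bound the product of time and memory. Here they cannot give more than about~$N$, because $O(N\log^5N)$ bits carry all the data needed; the true product reaches~$N^{3/2-o(1)}$. The branching-program bounds of~\cite{Raz,GKLR} go beyond communication; see~\cite{LPN,Noisy} for recent work on their optimal dependence on the noise. They treat independent examples, such as random parity equations. The signal of a moving body cannot jump from one example to another, and this continuity changes the answer.

In this paper, we determine the best possible acquisition time up to a factor $N^{o(1)}$, for persistently exciting motions of speed at most $11B$ and every memory size from $C\log N$ bits upward. With $N^{\gamma+o(1)}$ bits, the time is $\sigma^2N^{f(\gamma)+o(1)}$, where
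\[
f(\gamma)=\begin{cases}1-\gamma/3,&0\le\gamma\le3/4,\\ 3-3\gamma,&3/4\le\gamma\le1,\\ 0,&\gamma\ge1.\end{cases}
\]
Thus the quadratic time of~\eqref{eq:MS} can be reduced to linear with a fixed number of states. No observer of fixed order and logarithmic word length has a better exponent, whether smooth, hybrid or of Kalman type. Below $N^{3/4}$ bits it is optimal to narrow a bank of filters around the bias. Above, it is optimal to record one band at a time and search it exhaustively.

Section~\ref{sec:model} sets up the model and states the main theorem; section~\ref{sec:obs} constructs the two observers; section~\ref{sec:lower} proves that no observer is substantially faster.

\section{The design model}\label{sec:model}

The orientation $R\in\SO$, the angular velocity $\omega$ and the gyro output $\omega_m$ satisfy
\[
\dot R=R\omega_\times,\qquad \omega_m=\omega+b,
\]
where $\omega_\times x:=\omega\times x$ and the bias $b$ is constant. Two non-collinear unit vectors $\alpha_0,\beta_0$, constant in inertial axes, are measured in body axes:
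\[
dY_\alpha=R^T\alpha_0\,dt+\sigma\,dW_\alpha,\qquad dY_\beta=R^T\beta_0\,dt+\sigma\,dW_\beta.
\]
Here $(W_\alpha,W_\beta)$ is a standard Brownian motion in~$\Rset^6$, and we write $Y:=(Y_\alpha,Y_\beta)$. From now on the unit of time is~$\sigma^2$, so that $\sigma=1$ and $B=N$. We call $[j-1,j]$ the $j$th \emph{period}.

A bias error $e$ acts on the attitude through the inertial vector~$Re$. To estimate $b$ quickly, this vector must not average out. Fix $\mu\in(0,1/16]$. A trajectory is \emph{admissible} if $\abs b\le N$, $\omega$ is piecewise continuous with $\abs\omega\le11N$, and
\begin{equation}\label{eq:PE}
\sum_{i=j}^{j+2}\Bigl|\int_{i-1}^iR(t)e\,dt\Bigr|^2\ge\mu\abs e^2\qquad\text{for all }j\ge1,\ e\in\Rset^3.
\end{equation}
The initial attitude is arbitrary. A body at rest satisfies~\eqref{eq:PE}. Speeds of order $N$ have to be allowed, since otherwise $\omega_m$ alone would confine $b$ to a smaller ball.

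An \emph{$s$-bit observer} has a state $v_j\in\{0,1\}^s$, with $v_0$ fixed. The state $v_j$ is an arbitrary measurable function of $j$, of $v_{j-1}$, of $\omega_m$ and the increments of $Y$ during period~$j$, and of fresh independent randomness. The estimates $\hat b_j$ and $\hat R_j\in\SO$ are functions of $j$ and~$v_j$. All these functions may depend on $N$ and~$s$.

Computation inside a period is unrestricted. In particular, any observer of order $n$ whose states are held in $w$-bit words at integer times is an $nw$-bit observer. Some limit on precision is needed, because one real number can encode the whole measurement record.

Fix an accuracy $\varepsilon\in(0,1/2)$. The \emph{acquisition time} $\tau(N,s)$ is the least $J$ for which some $s$-bit observer achieves
\[
\Prob\bigl(\abs{\hat b_J-b}\le\varepsilon\bigr)\ge3/4\quad\text{on every admissible trajectory.}
\]
Throughout, $N$ is large and $C$ denotes constants depending only on $\alpha_0,\beta_0,\mu,\varepsilon$. We set
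\[
F(N,s):=\min\bigl\{Ns^{-1/3},(N/s)^3\bigr\}.
\]

\begin{thm}\label{th:main}
There is $C$ such that, for every $\eta>0$, all sufficiently large $N$ and all $s\ge C\log N$,
\[
\max\bigl\{2\log N,\,N^{-\eta}F(N,s)\bigr\}\le\tau(N,s)\le C\bigl(1+F(N,s)\bigr)\log^{16}N.
\]
Moreover $\tau(N,s)\le CN$, and $\tau(N,s)\le C\log N$ if $s\ge CN\log^5N$.
\end{thm}

This follows from Theorems~\ref{th:upper} and~\ref{th:lower} below.

\section{The observers}\label{sec:obs}

Both observers test candidate values $c$ of the bias. Take $T$ consecutive periods, with $T$ a multiple of~$3$, and cut them into intervals of length $h\in\{1,\frac12,\frac14,\dots\}$. On each interval, start from zero and run
\begin{equation}\label{eq:filter}
d\hat\alpha=\hat\alpha\times(\omega_m-c)\,dt+h^{-1}dY_\alpha,\qquad
d\hat\beta=\hat\beta\times(\omega_m-c)\,dt+h^{-1}dY_\beta.
\end{equation}
These are the vector filters of~\eqref{eq:MS}, with periodic resets in place of exponential forgetting. The \emph{score} $S(c)$ is the average over the intervals of the final value of $\abs{\hat\alpha}^2+\abs{\hat\beta}^2-6/h$. A wrong bias shortens the filtered vectors, so the test uses precisely the lengths that a filter on $\SO$ would discard.

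\begin{lem}\label{lem:score}
There are $\kappa\in(0,1)$ and $C$ such that, on every admissible trajectory and for all $c,h,T$:
\begin{enumerate}
\item[(a)] $\E S(c)\ge2-\kappa/6$ if $h\abs{c-b}\le\sqrt\kappa$;
\item[(b)] $\E S(c)\le2-\kappa$ if $h\abs{c-b}\ge\varepsilon$;
\item[(c)] $\Prob\bigl(\abs{S(c)-\E S(c)}>\kappa/8\bigr)\le4\exp(-hT/C)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U_c\in\SO$ solve $\dot U_c=U_c(\omega_m-c)_\times$, and set $e:=c-b$, $\Delta:=U_cR^T$. Then
\[
\dot\Delta=-\Delta(Re)_\times,\qquad d(U_c\hat\alpha)=h^{-1}U_c\,dY_\alpha,
\]
and likewise for~$\hat\beta$. At the end of an interval~$I$ we therefore have
\begin{equation}\label{eq:energy}
\abs{\hat\alpha}^2+\abs{\hat\beta}^2=\abs{m_I+h^{-1/2}g_I}^2.
\end{equation}
Here $m_I$ is the time average on $I$ of $(\Delta\alpha_0,\Delta\beta_0)$, and the $g_I$ are independent standard Gaussian vectors of~$\Rset^6$. Hence $2-\E S(c)$ is the average over $I$ of
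\[
2-\abs{m_I}^2=\operatorname{Var}_I(\Delta\alpha_0)+\operatorname{Var}_I(\Delta\beta_0),\qquad
\operatorname{Var}_I(x):=\frac1{2h^2}\iint_{I^2}\abs{x(t)-x(t')}^2dt\,dt'.
\]
Both vectors are $\abs e$-Lipschitz in time, so this is at most $h^2\abs e^2/6$, which gives~(a).

For (b), set $\rho:=\sqrt{\mu/3}$. Choose $c_0\in(0,1]$ with $\max(\abs{x\times\alpha_0},\abs{x\times\beta_0})\ge c_0\abs x$ for all~$x$, and set $\rho':=c_0\rho/4$. We may assume $\varepsilon\le\rho'$. Halving the intervals does not increase the average variance, so we may also assume $\varepsilon\le h\abs e<2\varepsilon$.

By~\eqref{eq:PE}, one period in every three has $\abs{\int Re\,dt}\ge\rho\abs e$. In that period, a fraction at least $\rho/2$ of the intervals satisfy $\abs{\int_IRe\,dt}\ge\rho h\abs e/2$. The transition matrix of $\Delta$ over such an interval differs from $\mathrm{Id}-(\int_IRe\,dt)_\times$ by at most $h^2\abs e^2/2$. Hence one of $\Delta\alpha_0,\Delta\beta_0$ has endpoint values at least $\rho'h\abs e$ apart. Its values on the first and on the last fraction $\rho'/4$ of $I$ are then at least $\rho'h\abs e/2$ apart, so its variance is at least $\rho'^4\varepsilon^2/64$. This proves (b) with $\kappa:=\rho\rho'^4\varepsilon^2/384$.

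Finally, by~\eqref{eq:energy}, $S-\E S$ is the sum of a centered Gaussian variable of variance at most $8/T$ and of $(\chi_n^2-n)/T$, with $n=6T/h$. The inequality $\Prob(\abs{\chi^2_n-n}\ge2\sqrt{nx}+2x)\le2\ee^{-x}$ of~\cite{Laurent}, with $x=hT/C$, gives~(c).
\end{proof}

We \emph{accept} $c$ when its score, computed to within $\kappa/8$, exceeds $2-\kappa/2$. Except with the probability in~(c), a candidate within $\sqrt\kappa/h$ of $b$ is accepted, and a candidate at distance $\varepsilon/h$ or more is rejected.

\begin{thm}\label{th:upper}
The bias can be acquired:
\begin{enumerate}
\item[(i)] with $CM^3\log N$ bits in time $CN(\log M)/M$, for every power of two $M\in[2,N]$;
\item[(ii)] with $CB'\log^5N$ bits in time $C(N/B')^3\log N$, for every $B'\in[1,N]$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{(i) Narrowing.} Let $h_0$ be the largest power of two not exceeding $\varepsilon/N$, and set $h_i:=\min(1,M^ih_0)$. We construct centers $b_i$ with $\abs{b_i-b}\le\varepsilon/h_i$, starting from $b_0:=0$ and stopping when $h_i=1$.

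Stage $i$ uses $h=h_i$. It tests in parallel the points of $b_{i-1}+(\sqrt\kappa/h_i)\Zset^3$ lying within $\varepsilon/h_{i-1}+\sqrt\kappa/h_i$ of~$b_{i-1}$. There are at most $CM^3$ of them, and one is within $\sqrt\kappa/h_i$ of~$b$. We let $b_i$ be any accepted point. With $T_i:=3\lceil C(i+\log M)/h_i\rceil$ periods, the stage fails with probability at most $2^{-i-2}$, given that the previous ones succeeded. The total failure probability is at most $1/4$, and the total time is at most
\[
C\sum_{i\ge1}\frac{N(i+\log M)}{M^i}+C\log N\le\frac{CN\log M}M.
\]

The filters are reset at integer times. What must be kept is the list of accepted indices, which takes $O(\log N)$ bits, and one running sum of energies per candidate. We round the contribution of each period to a multiple of $\kappa/8$. The energies are nonnegative, so outside the exceptional event in~(c) all partial sums are polynomially bounded in~$N$. Each of them fits in $O(\log N)$ bits.

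\emph{(ii) Recording.} Cover the ball of radius $N$ by $C(N/B')^3$ balls of radius~$B'$, and devote $T:=3\lceil C\log N\rceil$ periods to each in turn. For the ball centered at~$\bar c$, test with $h=1$ the points of $\sqrt\kappa\,\Zset^3$ within $2B'$ of~$\bar c$. The output is the first candidate ever accepted. There are at most $CN^3$ tests in all, so the exceptional events have total probability at most $1/8$. It remains to compute the scores for one ball from a short record.

Restart $U_{\bar c}$ and $U_c$ from the identity at each period. The matrix $\Pi_c:=U_cU_{\bar c}^T$ satisfies
\[
\dot\Pi_c=-\Pi_c\bigl(U_{\bar c}(c-\bar c)\bigr)_\times.
\]
Set $\zeta:=\kappa/128$, and cut each period into $\lceil2B'/\zeta\rceil$ equal steps. During a step, $\Pi_c$ moves by at most~$\zeta$. Its transition matrix over the step is a power series in $x:=(c-\bar c)/(2B')$, $\abs x\le1$. The coefficients of degree $n$ are iterated integrals of~$U_{\bar c}$, of total norm at most $(3\zeta)^n/n!$. Recording those of degree at most $C\log N$, with $C\log N$ bits each, gives the transition matrix to within $N^{-3}$ for all candidates.

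By multiplying these matrices and projecting on $\SO$, we obtain a rotation $\tilde\Pi_c(t)$ within $2\zeta$ of $\Pi_c(t)$. It is constant on each step and independent of the noise. We also record the integrals of $U_{\bar c}\,dY_\alpha$ and $U_{\bar c}\,dY_\beta$ over each step, to within~$N^{-4}$. All of them are at most $N$ in norm, with probability $1-o(1)$.

Now replace $\int U_c\,dY$ by $\int\tilde\Pi_cU_{\bar c}\,dY$ in the score. Formula~\eqref{eq:energy} still holds with standard Gaussian~$g_I$, and $\abs{m_I}^2$ changes by at most $8\zeta=\kappa/16$. Rounding changes the score by $O(1/N)$. The test therefore keeps its guarantee. The record has $O(TB'\log^4N)$ bits, and the candidates can be scored from it one at a time.
\end{proof}

Taking $M$ of order $(s/\log N)^{1/3}$ when $s\le N^{3/4}$, and $B'$ of order $\min(N,s/\log^5N)$ otherwise, gives the general upper bound in Theorem~\ref{th:main}. The choices $M=2$ and $B'=N$ give its last two assertions.

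\begin{rem}
For $M=2$, the first observer consists of a fixed number of filters~\eqref{eq:filter} and accumulators, with no further storage inside a period. Neither observer uses the bound on~$\abs\omega$.
\end{rem}

\begin{rem}
The attitude follows once $\abs{\hat b-b}\le\varepsilon$. Freeze $\hat b$ and run
$d\hat\alpha=\hat\alpha\times(\omega_m-\hat b)\,dt-k(\hat\alpha\,dt-dY_\alpha)$.
The error $\hat\alpha-R^T\alpha_0$ is rotated, damped at rate~$k$, and driven by $k\,dW_\alpha$ and by a term of norm at most~$\varepsilon$. Its asymptotic mean square is at most $\varepsilon^2/k^2+3k/2$, which is $\frac52\varepsilon^{2/3}$ for $k=\varepsilon^{2/3}$. The same holds for~$\hat\beta$, and $R$ is recovered algebraically as in~\cite{MS}.
\end{rem}

\section{The lower bound}\label{sec:lower}

We now show that, substantially before time $F(N,s)$, an observer can do little better than guess.

\begin{thm}\label{th:lower}
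Fix $\eta>0$ and let $N$ be large enough. For all integers $s\ge1$ and $1\le J\le N^{-\eta}F(N,s)$, there is a distribution on admissible trajectories under which every $s$-bit observer satisfies
\[
\Prob\bigl(\abs{\hat b_J-b}\le N/4\bigr)\le0.02,\qquad
\Prob\bigl(\text{the angle of }\hat R_J^TR(J)\text{ is at most }80^\circ\bigr)\le0.51.
\]
Moreover $\tau(N,s)\ge2\log N$ for every~$s$.
\end{thm}

In the difficult trajectories, the body spins about three body axes in turn, in short cycles of length about~$\delta$, and the switching times are slightly random. An observer can compare nearby cycles, which yields information at a rate of order~$\delta$. To do better it must follow the phase through many cycles, and $s$ bits only yield a rate of about $s/(N^3\delta^2)$. We first prove a general statement of this kind, valid when $s\delta$ is small, and then construct the trajectories.

\subsection{What a finite memory can retain}

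Let $\Theta$ be a set with at most $N^4$ elements. For functions on $\Theta$, products are pointwise, and $\inner\cdot\cdot$ and $\norm\cdot_r$ refer to the uniform probability. Let $J\le N$ and $3\le K\le N$ be integers, and set $\delta:=1/K$.

The data of period $j\le J$ are random vectors $\xi_{j,1},\dots,\xi_{j,K-1}$ and processes
\[
dZ_{j,k}=\psi_{j,k}(\theta)\,dt+dW_{j,k}\quad\text{on }[0,2\delta],\qquad k=1,\dots,K.
\]
All the $\xi_{j,k}$ and all the standard Brownian motions $W_{j,k}$ are independent, with laws that do not depend on $\theta\in\Theta$. We put $\xi_{j,0}=\xi_{j,K}=0$ and assume:
\begin{enumerate}
\item[(H1)] $\psi_{j,k}(\theta)\in L^2([0,2\delta];\Rset^6)$ is a function of $(j,k,\theta,\xi_{j,k-1},\xi_{j,k})$, with squared norm at most $4\delta$.
\item[(H2)] For some $\lambda>0$, the quadratic forms $Q_{j,k}(g):=\E\norm{\inner g{\psi_{j,k}}}_{L^2}^2$ satisfy
\[
\sum_{k=2}^{K-1}Q_{j,k}(g)\le\lambda\norm g_2^2\qquad\text{for all }j\text{ and all }g\in\Rset^\Theta.
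\]
\end{enumerate}
As before, $v_j\in\{0,1\}^s$ is computed from $v_{j-1}$, the data of period $j$ and fresh randomness. Let $\Prob_\theta$ be the law of the experiment, and $\Prob_0$ its law when every $\psi_{j,k}$ is replaced by zero.

\begin{prop}\label{prop:memory}
Fix $\eta>0$. Assume (H1), (H2), $s\delta\le N^{-\eta}$ and $J(\delta+s\lambda)\le N^{-\eta}$. Then the total variation distance between the laws of $v_J$ under $\Prob_\theta$ and $\Prob_0$, averaged over~$\theta$, tends to zero as $N\to\infty$, uniformly in all the other parameters and in the observer.
\end{prop}

\begin{proof}
Expectations are taken under~$\Prob_0$. We write $\lesssim$ for an inequality up to a factor $N^{o(1)}$ that depends only on~$N$. Omitting the index~$j$, define the following random functions of~$\theta$:
\[
X_k:=\int\psi_k\cdot dW_k,\qquad l_k:=\exp\bigl(X_k-\tfrac12\norm{\psi_k}_{L^2}^2\bigr),\qquad L_k:=l_1\cdots l_k,\qquad L_0:=1.
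\]
The likelihood ratio $\ell_j$ of the state $v_j$ satisfies $\ell_0=1$ and $\ell_j=\E[\ell_{j-1}L_{j,K}\mid v_j]$. In the spirit of the truncation in~\cite{Raz}, we clip this recursion:
\[
p_0:=1,\qquad \bar p_j:=\E[p_{j-1}L_{j,K}\mid v_j],\qquad p_j:=\min(\bar p_j,2).
\]
By induction $0\le p_j\le\ell_j$. For a set $I$ of consecutive periods, put
\[
G_I:=\sum_{j\in I}p_{j-1}(L_{j,K}-1),\qquad f_I:=\E[G_I\mid v_{\max I}],\qquad \rho:=1/\log^2N.
\]
Steps 1--3 prove
\begin{equation}\label{eq:block}
\E\norm{(\abs{f_I}-\rho)_+}_2^2\lesssim\abs I(\delta+s\lambda),
\end{equation}
and step 4 removes the clipping.

\medskip\noindent\emph{Step 1: separating adjacent cycles.}
Telescoping gives $L_K-1=A+\sum_{k=2}^{K-1}L_{k-2}X_k$, where
\[
A:=(l_1-1)+L_{K-1}(l_K-1)+\sum_{k=2}^{K-1}\bigl[L_{k-1}(l_k-1-X_k)+L_{k-2}(l_{k-1}-1)X_k\bigr].
\]
Given the $\xi$'s, the $X_k(\theta)$ are independent centered Gaussian variables of variance at most $4\delta$. Conditionally on the $\xi$'s we thus have
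\[
\E L_k^4\le C,\qquad \E(l_k-1)^2\le C\delta,\qquad \E(l_k-1-X_k)^2\le C\delta^2.
\]
The terms of $A$, ordered by~$k$, are martingale differences, so $\E A^2\le C\delta$. Consequently
\begin{equation}\label{eq:split}
G_I=G'+G^{\rm even}+G^{\rm odd},\qquad \E\norm{G'}_2^2\le C\abs I\delta,
\end{equation}
where $G^{\rm even}$ and $G^{\rm odd}$ are the sums of
\[
u_{j,k}:=w_{j,k}X_{j,k},\qquad w_{j,k}:=p_{j-1}L_{j,k-2},
\]
over $j\in I$ and over $2\le k\le K-1$ of the given parity.

Fix a parity and list these terms chronologically as $u_1,u_2,\dots$; there are at most~$N^2$. The \emph{past} of $u_{j,k}$ consists of the earlier periods and of the $(\xi_{j,i},W_{j,i})$ with $i\le k-2$. It determines $w_{j,k}$ and the preceding terms. By (H1), the random function $X_{j,k}$ is independent of this past, and its law is symmetric.

Let $\mathcal E$ be the event that
\[
\Bigl|\sum_{k<i\le k'}X_{j,i}(\theta)\Bigr|\le20\sqrt{(k'-k)\delta\log N}\qquad\text{for all }j,\ \theta,\ k<k'.
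\]
A Gaussian union bound gives $\Prob_0(\mathcal E^c)\le N^{-40}$. On $\mathcal E$, with $H:=\exp((\log N)^{2/3})$ and $N$ large,
\begin{equation}\label{eq:good}
\norm{w_{j,k}}_\infty\le H,\qquad \norm{u_{j,k}}_\infty\le H\sqrt\delta,\qquad
\norm{w_{j,k}-w_{j,k'}}_\infty^2\le H^2\abs{k-k'}\delta.
\end{equation}

\medskip\noindent\emph{Step 2: a bound valid in all directions.}
Define $r\in(1,2]$ by $1-1/r=1/\log N$, so that $\norm a_1\le\norm a_r\le\ee^4\norm a_1$. Set
\[
\Psi(a):=\delta\norm a_r^2+\abs I\lambda\norm a_2^2.
\]
We claim that, with probability at least $1-N^{-20}$,
\begin{equation}\label{eq:QV}
\sum_m\inner a{u_m}^2\lesssim\Psi(a)\qquad\text{for all }a\in\Rset^\Theta.
\end{equation}
We replace the continuum of directions by a small family of predictable sequences. Indexing such a family by the mistakes of an online predictor is a standard device in learning theory~\cite{BenDavid,Rakhlin}.

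Fix $t\in[1/N,H]$. A \emph{list} is a set of indices~$i$, each with a sign~$\epsilon_i$. Given a list, let $a_m$ minimize $\Psi$ over the convex set
\[
\{a:\ \Psi(a)\le1,\ \ \epsilon_i\inner a{u_i}\ge2t\text{ for all listed }i<m\}.
\]
If this set is empty, put $a_m:=a_{m-1}$. For a fixed list, $a_m$ is determined by the past of~$u_m$.

We use the inequality $\norm{x+y}_r^2+\norm{x-y}_r^2\ge2\norm x_r^2+2(r-1)\norm y_r^2$, valid for $1<r\le2$~\cite{BCL}. The convex sets are nested, so comparing $a_m$ with the midpoint of $a_m$ and $a_{m'}$ gives, for $m<m'$,
\begin{equation}\label{eq:convex}
(r-1)\delta\norm{a_{m'}-a_m}_r^2+\abs I\lambda\norm{a_{m'}-a_m}_2^2\le2\bigl(\Psi(a_{m'})-\Psi(a_m)\bigr).
\end{equation}

We first bound the conditional variance
\[
V:=\sum_m\E[\inner{a_m}{u_m}^2\mid\text{past}]=\sum_mQ_m(a_mw_m).
\]
Renumber the terms of one period from zero and set $g_i:=a_iw_i$. On~$\mathcal E$, we have $\norm{g_0}_2^2\le H^2/(\abs I\lambda)$. By~\eqref{eq:good} and~\eqref{eq:convex}, the squared $2$-norms of the increments of $g$ over non-overlapping intervals sum to at most $6H^2/(\abs I\lambda)$. With $i[n]:=2^n\lfloor i/2^n\rfloor$, use the Rademacher--Menshov decomposition
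\[
g_i=g_0+\sum_{n=0}^{\lfloor\log_2K\rfloor}\bigl(g_{i[n]}-g_{i[n+1]}\bigr).
\]
The $n$th difference is constant on each dyadic block of $2^n$ indices. There it equals either zero or the increment of $g$ over the preceding block. Applying (H2) on each block gives
\[
\sum_iQ_i\bigl(g_{i[n]}-g_{i[n+1]}\bigr)\le6H^2/\abs I.
\]
By the Cauchy--Schwarz inequality over~$n$, each period contributes at most $CH^2\log^2N/\abs I$ to~$V$. Hence $V\le\bar V:=CH^2\log^2N$ on~$\mathcal E$, for every list.

Let $D$ count the indices with $\abs{\inner{a_m}{u_m}}\ge t$. The conditional probabilities of these events sum to at most $V/t^2$, so $\E\exp(D-2V/t^2)\le1$. For each fixed list and each $y>0$,
\begin{equation}\label{eq:count}
\Prob_0\bigl(\mathcal E\text{ and }D>2\bar V/t^2+y\bigr)\le\ee^{-y}.
\end{equation}

Now take any $a$ with $\Psi(a)\le1$, and build a list chronologically. Add~$m$, with the sign of $\inner a{u_m}$, whenever $\abs{\inner a{u_m}}\ge2t$ and $\abs{\inner{a_m}{u_m}}<t$. The convex sets always contain~$a$. On~$\mathcal E$, each addition forces $\norm{a_{m+1}-a_m}_1\ge t/(H\sqrt\delta)$. By~\eqref{eq:convex}, the list has at most $n_t:=2H^2t^{-2}\log N$ entries.

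There are at most $(2N^2+1)^{n_t}$ lists of at most this length. Apply~\eqref{eq:count} to all of them, with $y=n_t\log(2N^2+1)+30\log N$. On~$\mathcal E$, except with probability $N^{-30}$, every $a$ with $\Psi(a)\le1$ satisfies
\[
\#\{m:\abs{\inner a{u_m}}\ge2t\}\le n_t+2\bar V/t^2+y\lesssim t^{-2}.
\]
Also $\abs{\inner a{u_m}}\le H$ on~$\mathcal E$, and the terms below $4/N$ contribute at most $16$ to the sum in~\eqref{eq:QV}. Summing over the $O(\log N)$ levels $t=H2^{-i}\ge1/N$ proves~\eqref{eq:QV} when $\Psi(a)=1$, hence for all $a$ by homogeneity.

\medskip\noindent\emph{Step 3: using the memory bound.}
For fixed $a$ and $z\in\Rset$, conditional symmetry and $\cosh x\le\ee^{x^2/2}$ give, as in~\cite{Pena},
\[
\E\exp\Bigl(z\sum_m\inner a{u_m}-\frac{z^2}2\sum_m\inner a{u_m}^2\Bigr)\le1.
\]
Hence, for $x,y>0$, the event $\{\sum_m\inner a{u_m}>\sqrt{2xy},\ \sum_m\inner a{u_m}^2\le x\}$ has probability at most~$\ee^{-y}$.

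The random function $a_I:=\operatorname{sign}(f_I)(\abs{f_I}-\rho)_+$ is determined by $v_{\max I}$, so it takes at most $2^s$ values. Apply the last bound to each value, with $y=s+20\log N$ and with $x$ given by~\eqref{eq:QV}. Outside an event $\mathcal B$ of probability at most $4N^{-20}$,
\begin{equation}\label{eq:test}
\inner{a_I}{G^{\rm even}+G^{\rm odd}}\lesssim\sqrt{s\delta}\,\norm{a_I}_1+\sqrt{s\abs I\lambda}\,\norm{a_I}_2.
\end{equation}
Set $x_I:=(\E\norm{a_I}_2^2)^{1/2}$. Since $\E\norm{u_m}_2^4\le C$, H\"older's inequality bounds the contribution of $\mathcal B$ to the expectation of the left side by $Cx_IN^2N^{-5}\le Cx_I\sqrt\delta$. Since $s\delta\le N^{-\eta}$, the full coefficient of $\norm{a_I}_1$ in~\eqref{eq:test} is at most $\rho$ for large~$N$. Together with~\eqref{eq:split}, this gives
\[
x_I^2+\rho\,\E\norm{a_I}_1=\E\inner{a_I}{f_I}=\E\inner{a_I}{G_I}
\le\rho\,\E\norm{a_I}_1+N^{o(1)}x_I\sqrt{\abs I(\delta+s\lambda)},
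\]
which proves~\eqref{eq:block}.

\medskip\noindent\emph{Step 4: removing the clipping.}
The $\sigma$-fields $\mathcal G_j:=\sigma(v_j,\dots,v_J)$ decrease with~$j$. For a function of the first $j$ periods, conditioning on $\mathcal G_j$ is the same as conditioning on~$v_j$. Therefore $\E[\bar p_i\mid\mathcal G_j]=\E[p_{i-1}L_{i,K}\mid\mathcal G_j]$ for $i\le j$. Set $d_i:=\bar p_i-p_i\ge0$ and $z_j:=\E[G_{\{1,\dots,j\}}\mid\mathcal G_j]$. Summing over $i$ gives
\begin{equation}\label{eq:reflect}
p_j+\E\Bigl[\sum_{i\le j}d_i\Bigm|\mathcal G_j\Bigr]=1+z_j.
\end{equation}

Fix~$\theta$. The event that $j$ is the \emph{last} index with $d_j(\theta)>0$ belongs to~$\mathcal G_j$, and $p_j(\theta)=2$ on it. Integrating~\eqref{eq:reflect} over this event and summing over $j$ yields $\E\sum_{i\le J}d_i\le\E\max_j\abs{z_j}$. By~\eqref{eq:reflect} at $j=J$, the total variation distance for this $\theta$ is
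\begin{equation}\label{eq:TV}
\E(1-\ell_J)_+\le\E(1-p_J)_+\le2\,\E\max_j\abs{z_j}.
\end{equation}

Each set $\{1,\dots,j\}$ is a disjoint union of at most $n_0:=1+\log_2N$ dyadic intervals~$I$, and $z_j$ is the sum of the corresponding $\E[f_I\mid\mathcal G_j]$. Put $a_I^*:=\max_{j\ge\max I}\E[\abs{a_I}\mid\mathcal G_j]$. Using $\abs{f_I}\le\rho+\abs{a_I}$ and $x\le\rho+x^2/(4\rho)$, we get
\[
\max_j\abs{z_j}\le2n_0\rho+\frac1{4\rho}\sum_I(a_I^*)^2,
\]
where the sum is over all dyadic $I\subset\{1,\dots,J\}$. Doob's inequality in reverse time gives $\E(a_I^*)^2\le4\E a_I^2$, and $\sum_I\abs I\le n_0J$. By~\eqref{eq:block}, the average of~\eqref{eq:TV} over $\theta$ is at most $4n_0\rho+N^{o(1)}J(\delta+s\lambda)$, which tends to zero.
\end{proof}

\subsection{The difficult trajectories}

We need to change the spin axis in a way that works for all biases at once. The tool is the classical adiabatic theorem to all orders, see e.g.~\cite{Nenciu}; the case needed here has a short proof.

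\begin{lem}\label{lem:adiabatic}
Let $w:[0,1]\to\Rset^3$ be smooth, constant near each endpoint, and satisfy $\abs w\ge2$. For $\abs z\le1$ set $a:=w-z$ and $n:=a/\abs a$. For $\Lambda\ge1$, the solution of $y'=\Lambda\,y\times a$ with $y(0)=n(0)$ satisfies $\abs{y(1)-n(1)}\le C_p\Lambda^{-p}$ for every integer $p\ge0$, where $C_p$ depends only on $p$ and~$w$.
\end{lem}

\begin{proof}
Starting from $y_0:=n$, we define $y_{p+1}$ by
\[
y_{p+1}\times a=y_p',\qquad 2n\cdot y_{p+1}=-\sum_{i=1}^py_i\cdot y_{p+1-i}.
\]
This is possible provided $n\cdot y_p'=0$. To check it, set $y^{(p)}:=\sum_{i\le p}\Lambda^{-i}y_i$. The earlier equations give
\[
(y^{(p)})'-\Lambda\,y^{(p)}\times a=\Lambda^{-p}y_p',\qquad \abs{y^{(p)}}^2=1+O(\Lambda^{-p-1}),
\]
as identities between polynomials in $1/\Lambda$. Take the scalar product of the first with $y^{(p)}$; the coefficient of $\Lambda^{-p}$ gives $n\cdot y_p'=0$.

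The $y_i$ are smooth in time and in~$z$, and for $i\ge1$ they vanish near the endpoints. The flow is orthogonal, so $\abs{y(1)-n(1)}\le\Lambda^{-p}\int_0^1\abs{y_p'}$.
\end{proof}

Fix $\eta>0$ and integers $J\le N$ and $K\in[N^\eta,2N^{1-\eta}]$, and set $\delta:=1/K$. Let $\nu$ be a unit vector orthogonal to $\alpha_0$ and~$\beta_0$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the body axes, with indices modulo~$3$.

\medskip\noindent\emph{The gyro signal.}
Each period consists of $K$ cycles. In a cycle, for $i=1,2,3$ in turn, $\omega_m$ stays on a \emph{plateau} at the value $10N\mathbf e_i$ and then makes a \emph{transition} to $10N\mathbf e_{i+1}$. A transition lasts $0.01\delta$. It follows the straight segment, with a fixed smooth profile that is constant near its ends.

In cycle $k$ of period~$j$, plateau $i$ lasts
\[
\delta\bigl(\pi_i+\xi_{j,k}^i-\xi_{j,k-1}^i\bigr),\qquad
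\pi_i:=\begin{cases}0.91,&i\equiv j \pmod 3,\\0.03,&\text{otherwise.}\end{cases}
\]
The vectors $\xi_{j,1},\dots,\xi_{j,K-1}$ are independent and uniform in $[-0.01,0.01]^3$, and $\xi_{j,0}=\xi_{j,K}=0$. The perturbations telescope, so each period has length exactly one.

\medskip\noindent\emph{The parameters.}
For $\abs b\le N$, the speed and the axis of the body on plateau $i$ are
\[
\Omega_i(b):=\abs{10N\mathbf e_i-b},\qquad n_i(b):=(10N\mathbf e_i-b)/\Omega_i(b).
\]
We have $\nabla\Omega_i=-n_i$ and $\abs{n_i-\mathbf e_i}\le0.11$. Hence $\Omega:=(\Omega_1,\Omega_2,\Omega_3)$ satisfies
\begin{equation}\label{eq:bilip}
\abs{\Omega(b)-\Omega(b')}\ge0.8\abs{b-b'}.
\end{equation}
Let $\Theta:=\{b\in\Zset^3:\abs b\le N\}\times\{0,1\}$. For each $b$ choose a rotation $R_b$ with $R_bn_1(b)=\nu$. The trajectory with parameter $\theta=(b,\iota)$ has
\[
R(0)=\exp(\iota\pi\nu_\times)R_b,\qquad \omega=\omega_m-b\quad\text{on }[0,J],
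\]
and is at rest afterwards. Up to time~$J$, the gyro signal does not depend on~$\theta$.

\begin{lem}\label{lem:motions}
For large $N$ all these trajectories are admissible. Each is within $CN^{-2}$, uniformly on $[0,J]$, of a path of rotations $\tilde R$ such that:
\begin{enumerate}
\item[(a)] $\tilde R(J)$ depends only on~$\theta$, and changing $\iota$ changes it by a half-turn;
\item[(b)] the restrictions of $(\tilde R^T\alpha_0,\tilde R^T\beta_0)$ to the cycles, padded with zeros, satisfy (H1) and (H2) with $\lambda=CK^2N^{-3}\log N$.
\end{enumerate}
\end{lem}

\begin{proof}
Transition $i$ multiplies $R$ on the right by a rotation~$\Gamma_i(b)$. Apply Lemma~\ref{lem:adiabatic} with $z=b/N$, $\Lambda=0.01N\delta\ge N^\eta/200$ and $p$ large. It gives $\abs{\Gamma_i^Tn_i-n_{i+1}}\le N^{-4}$. Choose a rotation $\tilde\Gamma_i(b)$ within $N^{-4}$ of $\Gamma_i(b)$ with $\tilde\Gamma_in_{i+1}=n_i$. Define $\tilde R$ like~$R$, but with a small jump at the end of each transition that replaces $\Gamma_i$ by~$\tilde\Gamma_i$. There are at most $3N^2$ jumps, so $\norm{R-\tilde R}\le CN^{-2}$.

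By construction $\tilde Rn_i=\nu$ on plateau~$i$. Given a unit vector~$e$, choose $i$ with $\abs{e\cdot\mathbf e_i}\ge1/\sqrt3$. In a period $j\le J$ with $j\equiv i$,
\[
\Bigl|\nu\cdot\int_{j-1}^jRe\,dt\Bigr|\ge0.91\bigl(3^{-1/2}-0.11\bigr)-0.09-CN^{-2}>\tfrac14.
\]
This proves~\eqref{eq:PE}, since a window containing a period at rest satisfies it trivially. Clearly $\abs\omega\le11N$, so the trajectories are admissible.

Because $\tilde Rn_i=\nu$, lengthening plateau $i$ by a time $d$ multiplies all later values of $\tilde R$ on the left by $\exp(d\,\Omega_i\nu_\times)$. These factors commute. The effect of the perturbations at the start of cycle $k$ is thus $\exp((\delta\,\Omega\cdot\xi_{j,k-1})\nu_\times)$. This proves (a) and~(H1).

It remains to prove (H2). Fix a period, omit its index, and let $q$ be the index of its long plateau. The product $\tilde\Gamma_1\tilde\Gamma_2\tilde\Gamma_3$ fixes~$n_1$, so it is a rotation about $n_1$ by some angle~$\Phi_0(b)$. An unperturbed cycle multiplies $\tilde R$ on the left by $\exp(\Phi\nu_\times)$, where
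\[
\Phi(b):=\Phi_0(b)+\delta\sum_i\pi_i\Omega_i(b)\pmod{2\pi}.
\]
Each $\Gamma_i$ is $0.01\delta$-Lipschitz in~$b$, and $n_1$ changes by $O(1/N)=o(\delta)$ between neighboring lattice points. Hence $\Phi_0$ changes by at most $0.04\delta$ between such points. Using $\nabla\Omega_i=-n_i$, we find
\begin{equation}\label{eq:phase}
\Phi(b-\mathbf e_q)-\Phi(b)\in[\delta/2,2\delta]\pmod{2\pi}
\end{equation}
whenever both points lie in the ball.

Set $\varphi_{k,y}(b):=(k-1)\Phi(b)+\delta\,\Omega(b)\cdot y$. At a time $\delta u$ after the beginning of a plateau or transition of cycle~$k$,
\[
\tilde R=\exp(\varphi_{k,y}\nu_\times)\,O(\theta).
\]
The rotation $O$ depends on the piece and on~$u$, but not on $k$ or on the $\xi$'s. The vector $y$ has coordinates $y^m=\xi_k^m$ for $m<i$ and $y^m=\xi_{k-1}^m$ for $m>i$. Its remaining coordinate is $y^i=\xi_{k-1}^i+u$ on plateau~$i$, and $y^i=\xi_k^i$ on transition~$i$. For $2\le k\le K-1$ and fixed $u\in[0,1]$, the density of $y$ is therefore at most $C\ee^{-\abs y^2/2}$.

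Since $\alpha_0,\beta_0\perp\nu$, each of the six components of the signal has the form $\operatorname{Re}(\chi(\theta)\ee^{\ii\varphi_{k,y}})$, where $\abs\chi\le1$ and $\chi$ does not depend on $k$ or on the~$\xi$'s. We bound the integral over each piece by the integral over all $u\in[0,1]$, and absorb $\chi$ into the test function. It then suffices to show, for complex~$g$,
\begin{equation}\label{eq:sieve}
\delta\sum_{k=1}^K\int_{\Rset^3}\Bigl|\frac1{\abs\Theta}\sum_\theta g(\theta)\ee^{\ii\varphi_{k,y}(b)}\Bigr|^2\ee^{-\abs y^2/2}dy
\le\frac{CK^2\log K}{\abs\Theta}\norm g_2^2.
\end{equation}

Expand the square, sum the geometric series in $k$ and integrate in~$y$. By~\eqref{eq:bilip}, the left side is $\abs\Theta^{-2}$ times a Hermitian form in $g$ whose entries are bounded by
\[
C\min\Bigl\{1,\frac{\delta}{\operatorname{dist}(\Phi(b)-\Phi(b'),2\pi\Zset)}\Bigr\}\exp\bigl(-0.3\,\delta^2\abs{b-b'}^2\bigr).
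\]
To sum a row, partition $\Zset^3$ into cubes of side~$K$, and each cube into $K^2$ lines parallel to~$\mathbf e_q$. By~\eqref{eq:phase}, the values of $\Phi$ on one line are $\delta/2$-separated modulo~$2\pi$. The minimum therefore sums to at most $C\log K$ on that line. The suprema of the Gaussian factor over the cubes have a bounded sum. Every row sum is thus at most $CK^2\log K$, and Schur's test gives~\eqref{eq:sieve}. Finally $\abs\Theta\ge N^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write the exponent of the statement as $7\eta$, so that $1\le J\le N^{-7\eta}F$. Then $J\le N$ and $s\le N^{1-2\eta}$. Use the above trajectories, with $\theta$ uniform and
\[
K:=\bigl\lceil\max\{N^{1-\eta}s^{-1/3},\,sN^\eta\}\bigr\rceil\in[N^\eta,2N^{1-\eta}].
\]
We have
\[
s\delta\le N^{-\eta},\qquad \delta\le N^\eta/F,\qquad s\lambda\le CN^{2\eta}(\log N)/F.
\]
Hence $J(\delta+s\lambda)\le N^{-\eta}$ for large~$N$, and Proposition~\ref{prop:memory} applies to the measurements generated by~$\tilde R$. Indeed, the $\xi_{j,k}$ determine the gyro signal, and together with the $Z_{j,k}$ they determine the increments of~$Y$. The relative entropy between the measurement laws for $R$ and for $\tilde R$ is at most $CJN^{-4}$. So, for the true trajectories as well, $(\theta,v_J)$ is within $o(1)$ in total variation of an independent pair.

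An estimate independent of $\theta$ falls within $N/4$ of $b$ with probability at most $1/64+o(1)$. By Lemma~\ref{lem:motions}(a), a rotation independent of $\theta$ is within $81^\circ$ of $\tilde R(J)$ with probability at most~$1/2$. This proves the two inequalities.

For the last assertion, take $J<2\log N$ and $K:=\lceil\sqrt N\rceil$. For each~$\theta$, the relative entropy of all the measurements on $[0,J]$, with respect to the law in which $Y$ is pure noise, equals~$J$. An estimate within $\varepsilon<1/2$ identifies $b$ among at least $N^3$ lattice points. By Fano's inequality it succeeds with probability at most $(J+\log2)/(3\log N)<3/4$.
\end{proof}

We can now answer the question raised by~\eqref{eq:MS}. Exponential convergence with constants independent of the bias range fails even if a residual error of one tenth of that range is tolerated.

\begin{cor}
Fix $\gamma\in(0,1)$ and $A,a>0$. For large~$N$, no observer with at most $N^\gamma$ bits satisfies
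\[
\E\abs{\hat b_j-b}\le AN\ee^{-aj}+N/10
\]
for all $j$ and all admissible trajectories.
\end{cor}

\begin{proof}
We have $F\ge N^{2\eta}$ with $2\eta:=\min(2/3,3-3\gamma)$. At $J:=\lfloor N^\eta\rfloor$, Theorem~\ref{th:lower} gives a trajectory with mean error at least $0.98N/4>N/5$. On the other hand $A\ee^{-aJ}\to0$.
\end{proof}

\begin{rem}
The lower bounds remain true when the gyro has independent white noise, since an observer could add such noise itself. The upper bounds are proved for a gyro whose only error is its bias.
\end{rem}

\section{Conclusion}

For persistently exciting motions of speed at most $11B$ and white noise on the vector measurements, we have found the exponent of the optimal acquisition time at every memory size from $C\log N$ bits upward. In this setting, the absence of global exponential convergence in~\cite{MS} is shared by every observer of fixed order and logarithmic word length. The quadratic recovery time is avoidable: the same filtered vectors, used with a shrinking bandwidth, achieve the optimal linear exponent. Closing the remaining factor $N^{o(1)}$, and treating attitude tracking without the excitation condition, are left open.

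\end{document}
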